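# One Coordinate per Row: A Short Proof of the TA-metric Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The TA-metric representation theorem of Cao, Yu, Du, Pan and Wang (2025) determines which matrices agree, off the diagonal, with a max-plus product of two non-negative matrices. Their proof gives every entry its own coordinate and builds two $N\times N^2$ factors. We show that a single formula suffices. The first factor is the diagonal matrix of row minima, and the second is what remains when these minima are subtracted from their rows. The verification takes two lines and uses no auxiliary result. It also lowers the embedding dimension from $N^2$ to $N$, which we prove optimal for every $N\ge 3$.

## 1. Introduction

Many algorithms for clustering and retrieval assume that their input distances obey the triangle inequality. Measured dissimilarities often do not, and the Metric Nearness Problem asks for the closest matrix that does (Brickell et al., 2008). Enforcing the inequalities directly is expensive, because there are cubically many of them.

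Cao et al. (2025) avoid these constraints by optimizing over max-plus products of non-negative matrices, which satisfy them automatically. Their main theorem (Theorem 8 of their paper) describes the range of such products. A non-negative matrix with zero diagonal is representable exactly when each entry is at most the sum of the smallest off-diagonal entries in its row and in its column.

Necessity follows quickly from non-negativity, so the substance of the theorem is the construction of the factors. The original proof works entry by entry. It reserves a coordinate for each pair $(i,j)$, lists inequalities that keep this coordinate from disturbing the other entries, and then solves them.

We start instead from the trivial factorization of a matrix as the identity times itself. The max-plus identity is not allowed here, because its off-diagonal entries are $-\infty$. However, the hypothesis of the theorem is exactly what lets the diagonal matrix of row minima take its place.

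This paper makes two contributions:

1. We prove the full representation theorem from the definitions, using two square factors, one of them diagonal (Theorem 1).
2. We show that for $N\ge3$ the theorem holds in a fixed embedding dimension $K$ if and only if $K\ge N$ (Theorem 2). The proof of Theorem 1 does not depend on this.

## 2. Preliminary

**Tropical Inner Product**

Throughout, $N\ge2$. For $X,Y\in\mathbb R_{\ge0}^{N\times K}$, the max-plus product is given by

$$(X\odot_{\max}Y^T)_{ij}=\max_{1\le k\le K}\,(X_{ik}+Y_{jk}).$$

We call $k$ a *coordinate* and $K$ the *embedding dimension*. For a square matrix $B$, the notation $B^{\mathrm{off}}$ means $B$ with its diagonal replaced by zeros. We write $a_+=\max(a,0)$. The off-diagonal entries of $\operatorname{diag}(a_1,\dots,a_N)$ are the real number $0$.

**Row and Column Minima**

For $D\in\mathbb R_{\ge0}^{N\times N}$, put

$$r_i=\min_{q\ne i}D_{iq},\qquad c_j=\min_{p\ne j}D_{pj}.$$

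These numbers are non-negative, and whenever $i\ne j$ we have $r_i\le D_{ij}$ and $c_j\le D_{ij}$.

## 3. Methods

### 3.1. The Representation Theorem

**Theorem 1: max-TA-metric Representation Theorem** (Cao et al., 2025, here with dimension $N$ in place of $N^2$)

Let

$$\Omega_K=\left\{(X\odot_{\max}Y^T)^{\mathrm{off}}\ \middle|\ X,Y\in\mathbb R_{\ge0}^{N\times K}\right\},\qquad \Omega=\bigcup_{K\ge1}\Omega_K,$$

$$\Psi=\left\{D\in\mathbb R_{\ge0}^{N\times N}\ \middle|\ D_{ii}=0\ \text{ and }\ D_{ij}\le r_i+c_j\ \text{ for all } i,j\right\}.$$

Then $\Omega=\Omega_N=\Psi$. Moreover, every $D\in\Psi$ satisfies $D_{ij}\le D_{ik}+D_{kj}$ for all $i,j,k$.

**Proof:**

1. *$\Omega\subseteq\Psi$.* Let $D=(X\odot_{\max}Y^T)^{\mathrm{off}}$. For every $q\ne i$ we have $X_{ik}\le X_{ik}+Y_{qk}\le D_{iq}$, so $X_{ik}\le r_i$. In the same way, $Y_{jk}\le c_j$. Hence $D_{ij}\le\max_k(X_{ik}+Y_{jk})\le r_i+c_j$.

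2. *$\Psi\subseteq\Omega_N$.* Given $D\in\Psi$, take the non-negative $N\times N$ matrices

$$X=\operatorname{diag}(r_1,\dots,r_N),\qquad Y_{jk}=(D_{kj}-r_k)_+ . \tag{1}$$

For $i\ne j$, the hypothesis $D_{kj}-r_k\le c_j$ and the bounds $0\le r_i,c_j\le D_{ij}$ give

$$X_{ik}+Y_{jk}=\begin{cases} r_i+(D_{ij}-r_i)=D_{ij}, & k=i,\\[2pt] (D_{kj}-r_k)_+\le c_j\le D_{ij}, & k\ne i.\end{cases} \tag{2}$$

So the maximum over $k$ is $D_{ij}$, as required.

3. *Triangle inequality.* If $k\in\{i,j\}$, it holds with equality. Otherwise, $D_{ij}\le r_i+c_j\le D_{ik}+D_{kj}$. ∎

### 3.2. Optimal Embedding Dimension

The original statement leaves $K$ unspecified. The next result identifies the values of $K$ for which it is true.

**Theorem 2:** For $N\ge3$, we have $\Omega_K=\Psi$ if and only if $K\ge N$.

**Proof:** Repeating a coordinate in both factors does not change their product. Thus for $K\ge N$, Theorem 1 gives $\Psi=\Omega_N\subseteq\Omega_K\subseteq\Psi$.

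For the converse, read row and column indices of $D$ modulo $N$. Let $D$ have zero diagonal, $D_{i,i+1}=2$ for all $i$, and all other entries equal to $1$. Since $N\ge3$, every $r_i$ and $c_j$ equals $1$, so $D\in\Psi$.

Suppose $D=(X\odot_{\max}Y^T)^{\mathrm{off}}$ with $K<N$. Two of the $N$ entries equal to $2$ are then attained at the same coordinate $k$, say

$$X_{ik}+Y_{i+1,k}=X_{pk}+Y_{p+1,k}=2,\qquad i\ne p.$$

By step 1 of the previous proof, all entries of $X$ and $Y$ are at most $1$. These four entries therefore equal $1$. Since $N\ge3$, the relations $i=p+1$ and $p=i+1$ cannot both hold, so by symmetry we may assume $i\ne p+1$. Then

$$D_{i,p+1}\ge X_{ik}+Y_{p+1,k}=2.$$

The only entry of row $i$ that is this large lies in column $i+1$. Hence $p=i$, a contradiction. ∎

For $N=2$, one coordinate suffices: take $X=(D_{12},D_{21})^T$ and $Y=0$.

### 3.3. Method Analysis

Steps 1 and 3 of Theorem 1 are the easy parts, and they condense observations of Cao et al. The simplification lies in step 2.

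The original construction also splits each off-diagonal entry $D_{ij}$ into a row minimum and a remainder,¹ and it stores the two parts in a coordinate reserved for $(i,j)$. Our observation is that the entries of a row need not be kept apart. The first part can be taken to be $r_i$ for every $j$, so one coordinate reproduces the whole row. This removes the encoding of pairs, the two sparsity patterns and the system of side constraints. Table 1 compares the two arguments.

*Table 1.* Two proofs that $\Psi\subseteq\Omega$.

| | Cao et al. (2025) | This paper |
|---|---|---|
| Coordinates | One per pair, $t(i,j)=N(i-1)+j$ | One per row |
| Embedding dimension | $N^2$ | $N$, optimal for $N\ge3$ |
| Factors | Sparse matrices solving two families of inequalities | A diagonal matrix and the row-reduced input |
| Kinds of coordinate to consider at $(i,j)$ | Own pair, same row, same column, unrelated pair | $k=i$ and $k\ne i$ |

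Like the original theorem, our results allow $X$ and $Y$ to be chosen independently. We do not claim the dimension bound under the additional restriction $X=Y$, which the MetricEmbedding training procedure imposes.

¹ As printed, the minimum in that construction runs over $k\ne j$. For $i\neq j$ it therefore includes the zero diagonal entry of row $i$. We read it as excluding that entry, which makes the argument correct.

## 4. Example

Consider the points $0,1,3$ on the real line. Their distance matrix has $r=c=(1,1,2)$ and belongs to $\Psi$. Formula (1) gives

$$D=\begin{bmatrix}0&1&3\\1&0&2\\3&2&0\end{bmatrix},\qquad
X\odot_{\max}Y^T=\begin{bmatrix}1&0&0\\0&1&0\\0&0&2\end{bmatrix}\odot_{\max}\begin{bmatrix}0&0&2\\0&0&1\\1&0&0\end{bmatrix}=\begin{bmatrix}1&1&3\\1&1&2\\3&2&2\end{bmatrix}.$$

Erasing the diagonal recovers $D$. Three coordinates are used, where the entry-by-entry construction uses nine.

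## 5. Related work

The equality $\Omega=\Psi$ is due to Cao et al. (2025). Their Appendix B contains the only earlier proof of which we are aware.

Without sign constraints, the least inner dimension of a tropical factorization is the Barvinok rank, studied by Develin, Santos and Sturmfels (2005). It is folklore that this rank is at most the number of rows, by factoring through a finite approximation of the tropical identity. Formula (1) is a non-negative counterpart of that argument. Cartwright and Chan (2012, Theorem 10) likewise add one summand per row to bound the star tree rank of a symmetric matrix with unspecified diagonal. Both arguments use large constants of either sign, which are unavailable here. Cueto (2012) studies maxima of star tree metrics with non-negative weights, which is the case $X=Y$, and shows that most cut metrics have no such representation.

The remaining ideas are also classical. Subtracting row minima is the familiar reduction step of the Hungarian method (Kuhn, 1955). Using one coordinate per point, exact on its own row and dominated elsewhere, follows the pattern of Fréchet's embedding of a finite metric space into $\ell_\infty$ (see Matoušek, 2002, Chapter 15). The lower bound in Theorem 2 is a fooling-set argument (see Kushilevitz & Nisan, 1997), akin to the coloring bound of Cartwright and Chan (2012, Proposition 1). Our proofs do not invoke any of these results.

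## 6. Conclusion

The TA-metric representation theorem follows from factoring out the row minima. Coordinate $i$ then reproduces row $i$, and the inequality defining $\Psi$ prevents every other coordinate from exceeding it. The resulting factors are explicit, and for $N\ge3$ no smaller dimension can represent all of $\Psi$.
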